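# The Open-world Horizon: A Normalization Dichotomy for Evaluating and Optimizing OpenworldAUC

Claude

*Autonomous unpublished manuscript*

## Abstract

In open-world prompt tuning, a learner sees $C$ base classes and is scored by $\mathsf{OpenworldAUC}$ on these together with $M$ new classes. We determine how large $M$ can be. In our model, classes are i.i.d., the new labels are unavailable during training, and the detector compares the top base and new logits. The prompt is chosen from a finite family of hub-free prompts with bounded excess contrastive loss.

The answer depends on the tail of the softmax denominator $Z$. Suppose that $\mathbb E e^{\omega(Z)}\le2$, with $\omega(e^x)$ nondecreasing and convex. If $\int_1^\infty\omega(s)s^{-3/2}ds$ converges, the metric can be consistently evaluated and optimized exactly when $M=o(C\log C)$. If it diverges, this is possible exactly when $M=C^{1+o(1)}$. **No intermediate horizon occurs.**

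For $M\ge C\log^5C$ and normalized scores, we also find minimax rates up to constants. For exact density-ratio scores, the evaluation error has order $\min\{1,\log(M/C)/\log C\}^2$, without any assumption on hubs. The upper bounds use signed averages of pseudo partitions and one image per class. The lower bounds allow unlimited images per class.

## 1 Introduction

Vision-language models can recognize classes for which they have no training images. Open-world Prompt Tuning (OPT) (Zhou et al., 2024) adapts such a model on base classes and tests it on a mixture of base and new classes. Hua et al. (2025) introduced $\mathsf{OpenworldAUC}$ for this task. It is the probability that a base image and a new image are both classified correctly and are also ordered correctly by a base-to-new detector.

The metric depends on classes that the learner has never seen. Hua et al. therefore train on pseudo partitions, in which some base classes stand in for new ones. Their generalization bound leaves two terms uncontrolled: the loss on new classes, and the shift from pseudo to real partitions. These terms matter even when all classes come from one population, because a larger vocabulary contains stronger rivals. This raises a basic question:

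*How large an open world can be evaluated, and optimized for, from $C$ base classes?*

The unseen species problem suggests the answer $C\log C$ (Orlitsky et al., 2016). We show that this barrier can be broken, and we identify which tail bounds on the softmax denominator break it. The denominator affects neither the predictions nor the metric, but it changes what can be learned about them.

**Table 1.** The horizon for hub-free prompts with bounded excess loss (Thm. 4.1).

| Control of the denominator $Z$ | Evaluation and optimization are possible iff |
|---|---|
| None, or one bounded moment | $M=o(C\log C)$ |
| Log-normal tail | $M=o(C\log C)$ |
| Tail $\exp(-s^\beta)$, $\beta<1/2$ | $M=o(C\log C)$ |
| Tail $\exp(-s^\beta)$, $\beta\ge1/2$ | $M=C^{1+o(1)}$ |
| $Z\le1$ | $M=C^{1+o(1)}$ |

Within the model of Sec. 2, our contributions are the following.

- **A dichotomy.** One integral decides between the two horizons. Beyond the horizon, a learner cannot even choose reliably between two prompts.
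- **Sharp rates.** For $M\ge C\log^5C$, we determine the minimax error when $Z\le1$ and when the scores are exact.
- **An estimator.** Ordinary averages of pseudo partitions can have constant bias. Averages with suitable signed weights attain all of these limits.

## 2 Problem Formulation

**Data.** Let $\mathcal D$ be a law of image-label pairs $(X,Y)$ on standard Borel spaces. It has marginals $P$ and $\Pi$, and density ratio $\rho=d\mathcal D/d(P\otimes\Pi)$. As in Zheng et al. (2018), the labels of the $C$ base classes and the $M\ge C$ new classes are i.i.d. from $\Pi$. A repeated label represents classes that the encoder cannot distinguish. The learner knows $M$ and sees the base labels, with one image for each. Put $t=M/C$.

**Prompts.** A prompt $\theta$ supplies two known functions $w_b,w_n:\mathcal X\times\mathcal Y\to[0,\infty)$, its exponentiated logits. We call them weights. The classifier $g$ maximizes $w_b$ over the base classes, and $h$ maximizes $w_n$ over the new classes. Ties count as errors.

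If $B(x)$ and $N(x)$ are the two maxima, the detector is $r=B/(B+N)$, with $0/0=1/2$. This ranks images in the same way as the implicit detector of Hua et al. (2025, Sec. 3.2). The $\mathsf{OpenworldAUC}$ of $\theta$ is
$$A(\theta)=\mathbb P\big[g\text{ is correct on }x,\ h\text{ is correct on }x',\ r(x)>r(x')\ \big|\ \text{all labels}\big],$$
where $x$ and $x'$ are fresh images of a uniformly chosen base class and new class.

**Assumptions.** For a weight $w$, define its denominator and its rank function by
$$Z(x)=\int w(x,y)\,\Pi(dy),\qquad U(x,y)=\Pi\{y':w(x,y')\ge w(x,y)\}.$$
Fix $\kappa\ge1$ and $\Delta>0$. Fix also a *tail profile*: a nondecreasing $\omega:[0,\infty)\to[0,\infty]$ that vanishes on $[0,1]$ and makes $x\mapsto\omega(e^x)$ convex.

- **(A1) No hubs.** $P(U(X,y)\le s)\le\kappa s$ for all $y$ and all $s\ge0$.
- **(A2) Bounded excess loss.** $\mathbb E_{\mathcal D}\log(\rho/w)\le\Delta$.
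- **(A3) Normalization.** $\mathbb E\,e^{\omega(Z(X))}\le2$.

(A1) says that no label ranks near the top for more than $\kappa$ times its share of the images. When $\mathbb EZ=1$, the quantity in (A2) is the excess Donsker–Varadhan contrastive loss. It need not be small.

**Risks.** An instance consists of $\mathcal D$ and a nonrandom family $\Theta$ of prompts with $\log|\Theta|\le C^{1/10}$, all of whose weights satisfy (A1)–(A3). Taking infima over learners and suprema over instances, define
$$\mathsf{Eval}=\inf_{\hat A}\sup\,\mathbb E\max_\theta|\hat A(\theta)-A(\theta)|,\qquad \mathsf{Opt}=\inf_{\hat\theta}\sup\,\mathbb E\big[\max_\theta A(\theta)-A(\hat\theta)\big].$$
Maximizing $\hat A$ shows that $\mathsf{Opt}\le2\,\mathsf{Eval}$. Throughout, $C$ is sufficiently large, and constants in $\lesssim$ and $\asymp$ depend only on $\kappa,\Delta,\omega$.

## 3 Pseudo Partitions and Their Limitations

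The obvious estimate of $A$ splits the base classes into pseudo-base and pseudo-new parts, computes the metric, and averages over splits. This can fail already in the standard protocol $M=C$. The proof is in App. A.

**Proposition 3.1.** *For $M=C$, there is a population for which $w_b=w_n=\rho$ satisfies (A1)–(A3), and every convex combination of data-independent pseudo partitions overestimates $A$ by at least $0.19$ in expectation.*

**Remark.** Every pseudo partition contains too few rivals, so they all err in the same direction. Adding more partitions does not help.

## 4 The Open-world Horizon

### 4.1 The Dichotomy

The upper bounds in this section are proved in App. B and the lower bounds in App. C.

**Theorem 4.1.** *Fix $\kappa\ge1$, $\Delta>0$ and a tail profile $\omega$. Let $C\to\infty$ with $M\ge C$, and put*
$$\mathcal I(\omega)=\int_1^\infty\frac{\omega(s)}{s^{3/2}}\,ds.$$

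*(a) If $\mathcal I(\omega)=\infty$, then $\ \mathsf{Eval}\to0\iff\mathsf{Opt}\to0\iff M=C^{1+o(1)}$.*

*(b) If $\mathcal I(\omega)<\infty$, then $\ \mathsf{Eval}\to0\iff\mathsf{Opt}\to0\iff M=o(C\log C)$.*

**Remark.** Let $\lambda$ be the expected number of new labels that outscore the true label of an image. New-class accuracy is about $\mathbb Ee^{-\lambda}$. When $t=C^{o(1)}$, the base classes reveal, roughly speaking, any fixed number of moments of $\lambda$. On the images that matter, $\lambda$ is at most a constant times $Z$. The integral $\mathcal I(\omega)$ decides whether laws on a half-line with this tail are determined by their moments.

In particular, driving $\log Z$ to have Gaussian tails does not extend the worst-case horizon. Bounding $\mathbb E e^{\sqrt Z}$ extends it as far as imposing $Z\le1$.

### 4.2 Minimax Rates

Put
$$\ell=\min\Big\{1,\ \frac{\log(M/C)}{\log C}\Big\}.$$

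**Theorem 4.2 (Normalized scores).** *Fix $\kappa\ge1$ and $\Delta>0$. Let $\omega=\infty$ on $(1,\infty)$, so that (A3) says $Z\le1$. Uniformly over $M\ge C\log^5C$,*
$$\mathsf{Eval}\asymp\mathsf{Opt}\asymp\frac1{\log(e/\ell)}.$$

**Theorem 4.3 (Exact scores).** *Consider the single prompt $w_b=w_n=\rho$, and do not assume (A1). Uniformly over $M\ge C\log^5C$, with absolute constants,*
$$\inf_{\hat A}\sup_{\mathcal D}\,\mathbb E|\hat A-A|\asymp\ell^2.$$

All three lower bounds hold even if the learner knows the image distribution of every label. In Thm. 4.3 the learner may also know $P$. Thus exact scores, unlimited shots and unlimited unlabeled images together do not suffice at $M=C^{1.01}$.

## 5 Signed Pseudo Partitions

For a base example $(x,y)$ and a new example $(x',y')$, put $u=w_b(x,y)$ and $v=w_n(x',y')$. The outcome for this pair depends on four maxima $a_1,\dots,a_4$ over rival classes. Each maximum omits the image's own class.

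| Role $l$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Image | $x$ | $x$ | $x'$ | $x'$ |
| Weight | $w_b$ | $w_n$ | $w_n$ | $w_b$ |
| Vocabulary size $n_l$ | $C$ | $M$ | $M$ | $C$ |

The pair counts toward $\mathsf{OpenworldAUC}$ exactly when
$$\psi=\mathbf 1[u>a_1]\,\mathbf 1[v>a_3]\,\mathbf 1[uv>a_2a_4]$$
equals one. For $R\ge1$, let $\psi_R$ be $\psi$ with each $a_l$ replaced by $\max(a_l,n_l/R)$. Then $\psi_R\le\psi$, and $\psi_R$ increases with $R$. This floor is where the absolute size of the logits is used.

Choose integers $k,m$ with $6km\le C$. Take six disjoint blocks of $km$ base classes. Two blocks supply the examples $(x,y)$ and $(x',y')$, and the other four supply rivals for the four roles.

Let $\Psi$ be a function of $(u,v,a_1,\dots,a_4)$. For $j\in\{0,\dots,k\}^4$, let $S_j(\Psi)$ be its average over all example pairs when role $l$ uses the first $j_lm$ labels of its block. An empty maximum is zero. Given polynomials $Q_l(s)=\sum_{i\le k}c_{l,i}s^i$, define
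$$\hat A(\Psi)=\sum_jc_{1,j_1}c_{2,j_2}c_{3,j_3}c_{4,j_4}\,S_j(\Psi).\tag{1}$$

If $G$ is the distribution function of a maximum over $m$ labels, the real vocabulary produces $G^{\tau_l}$, where $\tau_l=n_l/m$. The signed average produces $Q_l(G)$ instead. To go beyond $C\log C$, we take
$$m=\lfloor C/(6k^2)\rfloor,\qquad Q_l(s)=1-\int_0^{\tau_l(1-s)}p(\lambda)\,d\lambda,\tag{2}$$
where $p$ is a polynomial of degree less than $k$ that approximates $e^{-\lambda}$. For $\Psi=\psi_R$, the approximation matters only when $\lambda\le RZ(x)$.

## 6 Related Work

### 6.1 Open-world Prompt Tuning

Zhou et al. (2024) introduced OPT and used pseudo partitions for it. The metric is due to Hua et al. (2025). With our detector, it is closely related to the seen-unseen curve of Chao et al. (2016). Hubs were studied by Radovanović et al. (2010), and self-normalized models by Andreas et al. (2015).

### 6.2 Extrapolation to More Classes

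The closest work is that of Zheng et al. (2018). They express accuracy as a moment of a rank variable and extrapolate it by regression on subsampled accuracies. Slavutsky and Benjamini (2021) find empirically that raw scores improve such predictions. Meivar and Avidan (2026) fit score tails for retrieval, and note that their estimator has no consistency guarantee. These works do not determine a minimax horizon.

The scale $C\log C$ is familiar from the unseen species problem (Orlitsky et al., 2016; Polyanskiy and Wu, 2019; Eriksson, 2026), and we do not claim that scale itself as new. Longer horizons are known there under power-law assumptions; see Eriksson (2026). Our contributions are the second horizon, the criterion separating the two, and the rates.

The lower bounds use moment-matching priors and the change of measure of Wu and Yang (2016). The integral criterion and the normal-family argument come from Bernstein's weighted approximation problem (Carleson, 1951; Koosis, 1988). The telescoping used for Thm. 4.3 resembles multilevel Monte Carlo (Giles, 2008).

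## 7 Conclusion

For hub-free prompts with bounded excess loss, a tail profile for the softmax denominator leads to one of two open-world horizons. Signed pseudo partitions attain both.

The results are asymptotic and worst-case. The constants are large, and we report no experiments. We do not cover detectors that sum over the whole vocabulary, or a shift between the base and new populations. The lower bounds require that the new labels be unavailable when the prompt is chosen.

## A Proof for Proposition 3.1

Let $\Pi$ be uniform on $C$ labels, and let $X=Y$. Then $\rho=C\,\mathbf 1[x=y]$ satisfies (A1)–(A3).

Consider two nonempty parts with $aC$ and $bC$ classes. A pair succeeds when each label is unique in its own part, unless both labels also occur in the opposite part. By Poisson approximation, uniformly over $a,b\le1$, the success probability is
$$e^{-a-b}\big[1-(1-e^{-a})(1-e^{-b})\big]+o(1).$$
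For the real task, $a=b=1$, and this is below $0.082$. For a pseudo partition, $a+b\le1$, and it is at least $e^{-1}(1-ab)-o(1)>0.275$. ∎

## B Proof for the Upper Bounds

### B.1 Proof Outline

We first compare both the metric and the estimator with an *independent model*, in which the two examples and the four vocabularies are mutually independent. In that model, we bound the cost of the floor and express the bias as an approximation error.

Write $\bar A(\Psi)$ for the mean of $\Psi$ in the independent model with sizes $n_1,\dots,n_4$. Write $Z_l$ for the denominator of role $l$ at that role's image. Let $\|Q\|$ be the sum of the absolute values of the coefficients of $Q$.

### B.2 Preliminary Facts

**(F1)** (Carleson, 1951; Koosis, 1988, Ch. VI.) Let $W\ge1$ be even and continuous on $\mathbb R$. Suppose that $\log W(e^x)$ is convex, that $W$ grows faster than every polynomial, and that $\int\log W(\xi)/(1+\xi^2)\,d\xi=\infty$. Then every bounded continuous function can be approximated by polynomials in the norm $\sup|f|/W$.

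**(F2)** (Müntz; Borwein and Erdélyi, 1995, Sec. 4.2.) For $a\ge0$, the $L^2[0,1]$ distance from $\sqrt{2a+1}\,s^a$ to the polynomials of degree less than $d$ is $\prod_{j=0}^{d-1}|a-j|/(a+j+1)$.

**(F3)** If $\deg q<d$, then $\|q\|\le d\,6^{d-1}\|q\|_{L^2[0,1]}$. Indeed, the shifted Legendre polynomials satisfy $\|L_j\|=\sum_i\binom ji\binom{j+i}i\le6^j$. Expand $q$ in the orthonormal basis $\sqrt{2j+1}\,L_j$ and apply Cauchy–Schwarz.

### B.3 Key Lemmas

**Lemma B.1 (Decoupling).** *Take $n\le2C^{1.01}$ i.i.d. examples. Let $I,I'$ be disjoint index sets, and let $V_1,\dots,V_4$ be index sets with $V_1\cup V_4$ disjoint from $V_2\cup V_3$. Suppose that each set has at least $2C^{0.99}$ elements, except that the $V_l$ may be empty.*

*For $|\Psi|\le1$, let $S$ be the average of $\Psi$ over $I\times I'$ with vocabularies $V_l$. Let $\bar S$ be its mean in the independent model with sizes $|V_l|$. Under (A1),*
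$$\mathbb E\max_\theta|S-\bar S|\le C^{-1/4}.$$
*This also holds without (A1) if $w_b=w_n=\rho$ and $\Psi$ depends on each $a_l$ only through $\max(a_l,C^{0.88})$.*

*Proof.* Put $u_0=C^{-0.88}$. For each weight, let
$$q(x)=\sup\{a\ge0:\Pi(w(x,\cdot)\ge a)\ge u_0\}.$$
Then $\Pi(w(x,\cdot)\ge q(x))\ge u_0$. Call $y$ *high* for $x$ if $w(x,y)>q(x)$. This implies $U(x,y)<u_0$, so
$$\Pi(Y\text{ is high for }x)\le u_0,\qquad P(y\text{ is high for }X)\le\kappa u_0.\tag{3}$$
In the case $w=\rho$, take $q\equiv1/u_0$. Markov's inequality then gives (3) almost everywhere, with $\kappa=1$.

*Concentration.* Fix $\theta$. Call a sample good if:

1. each label is high, under either weight, for at most $C^{0.14}$ images other than its own;
2. each maximum over a nonempty vocabulary is at least the corresponding $q$.

Omit condition 2 in the case $w=\rho$. Each count in condition 1 is conditionally binomial with mean at most $4\kappa C^{0.13}$. Hence the sample is bad with probability at most $n2^{-C^{0.14}}+4ne^{-C^{0.11}}$.

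Let two good samples differ on an index set $D$. An example outside $D$ supplies the same relevant inputs to $\Psi$ in both samples, unless a label in $D$ is high for it in one of them. Thus at most $3C^{0.14}|D|$ examples are affected. So $S$ is $6C^{-0.85}$-Lipschitz in Hamming distance on the good samples.

As in Combes (2015), extend $S$ from the good samples to a function with values in $[-1,1]$ and the same Lipschitz constant. By McDiarmid's inequality, the extension deviates from its mean by more than $C^{-0.28}$ with probability at most $2\exp(-C^{0.13}/36)$. A union bound over $\Theta$ gives $\mathbb E\max_\theta|S-\mathbb ES|\le2C^{-0.28}$.

*The mean.* Fix an example pair. Replace every rival score by its maximum with $q$, and remove the two examples' labels from the vocabularies. Make the matching changes in the independent model. This changes both means by $O(u_0)$.

Condition on the two examples. The only remaining dependence comes from labels that are scored on both images. Let $E,E'$ be the high sets of the two images under the relevant weight. Off $E$ the first floored score is constant, and off $E'$ the second is constant. Therefore their joint law is within
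$$2\Pi(E\cap E')+2\Pi(E)\Pi(E')$$
in total variation of the product of its marginals. By (3) and the independence of the images, this has mean $O(u_0^2)$. Summing over labels gives $|\mathbb ES-\bar S|\lesssim u_0+nu_0^2\lesssim C^{-3/4}$. ∎

The metric $A$ is the conditional mean, given the labels, of such a statistic. To see this, take $I=V_1=V_4$ to be the base classes and $I'=V_2=V_3$ the new classes. Let $\tilde A(\Psi)$ be (1) with each $S_j$ replaced by $\bar S_j$. If $t\le C^{0.01}$ and $m\ge2C^{0.99}$, then under (A1),
$$\mathbb E\max_\theta|A-\bar A(\psi)|\le C^{-1/4},\qquad \mathbb E\max_\theta|\hat A(\Psi)-\tilde A(\Psi)|\le C^{-1/4}\prod_l\|Q_l\|.\tag{4}$$
The second bound also holds in the second case of Lemma B.1.

**Lemma B.2 (Cost of the floor).** *Take two independent examples from $\mathcal D$. Given them, let the $a_l$ be independent, each with a law that depends only on its own image. Suppose that, given this image:*

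- *a fresh label from $\Pi$ scores above $a_l$ with probability at most $3/n_l$;*
- *the mean of $a_l$ is at most $3n_lZ_l$.*

*If $w_b=w_n=\rho$, then $\mathbb E(\psi-\psi_R)\le69/R$. If (A2) holds and all $\mathbb EZ_l\le z$, where $z\ge1$, then for $R>1$,*
$$\mathbb E(\psi-\psi_R)\le\frac{2\Delta+\log(70z^2)}{\log R}.$$

The independent model satisfies the first hypothesis by exchangeability. It satisfies the second because a maximum is at most a sum.

*Proof.* Let $D=\{\psi\ne\psi_R\}$. On $D$ we have $u>a_1$, $v>a_3$ and $uv>a_2a_4$, and the floor breaks one of these inequalities. Hence, on $D$,
$$uv\le\frac CR(v+a_2)+\frac MR(u+a_4)+\frac{CM}{R^2}.\tag{5}$$

Let $\mathbb E_0$ refer to the law in which the two true labels are drawn independently of the images. Multiply (5) by $\mathbf 1[u>a_1,v>a_3]$ and take expectations. The terms in $v$ and $u$ each contribute at most $3z/R$. The terms in $a_2$ and $a_4$ each contribute at most $27z/R$. The last term contributes at most $9/R^2$. Thus
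$$\mathbb E_0[uv\mathbf 1_D]\le69z/R.$$

The true law has density $L=\rho(x,y)\rho(x',y')$ with respect to this one. For exact scores, $L=uv$ and $z=1$, which proves the first claim. In general, (A2) and Jensen's inequality give
$$\mathbb P(D)\log R-2\Delta\le\mathbb E\log\frac{R^{\mathbf 1_D}uv}L\le\log\mathbb E_0[R^{\mathbf 1_D}uv]\le\log(z^2+69z).\qquad∎$$

Without (A1), we must apply the floor before decoupling. Let $A_R$ be the actual metric with $\psi_R$ in place of $\psi$.

**Lemma B.3.** *If $w_b=w_n=\rho$, then $\mathbb E|A-A_R|\le5/R$.*

*Proof.* Condition on all labels. The image law of a label $y$ is $\rho(\cdot,y)P$. Each image has at most one strict winner in each vocabulary. Change measure to $P\otimes P$, sum over the $CM$ pairs of classes, and apply (5) to the winning pair:
$$0\le A-A_R\le\frac1{CM}\iint\Big[\frac CR\big(N(x')+N(x)\big)+\frac MR\big(B(x)+B(x')\big)+\frac{CM}{R^2}\Big]P(dx)P(dx').$$
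Finally, $\int B\,dP\le C$ and $\int N\,dP\le M$. ∎

Let $G_l$ be the conditional distribution function, given the image, of the role-$l$ maximum over $m$ labels. Define
$$a_l(\lambda)=\inf\{a\ge0:G_l(a)\ge1-\lambda/\tau_l\}.$$
Let $A^*(\Psi)$ be the mean of $\Psi$ when $a_l=a_l(\lambda_l)$ and the $\lambda_l$ are independent standard exponentials.

**Lemma B.4 (Bias).** *Use (2). Let $|\Psi|\le1$ depend on each $a_l$ only through $\max(a_l,n_l/R)$.*

*(i) We have $|A^*(\Psi)-\bar A(\Psi)|\lesssim k^{-2}$.*

*(ii) Let $\min(\tau_l,RZ_l)\le\Lambda_l\le\tau_l$, where $\Lambda_l$ may depend on the image. Then $\tilde A(\Psi)$ is obtained from $A^*(\Psi)$ by adding to the law of each $\lambda_l$ the signed measure*
$$e_l=(p(\lambda)-e^{-\lambda})\mathbf 1_{[0,\Lambda_l]}\,d\lambda-\Big(\int_0^{\Lambda_l}(p(\lambda)-e^{-\lambda})\,d\lambda\Big)\delta_{\Lambda_l}.$$

*Proof.* Drop the index $l$. Note that $a(\lambda)\le a$ if and only if $\lambda\ge\tau(1-G(a))$.

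If $\lambda$ has density $(1-\lambda/\tau)_+^{\tau-1}$, then $a(\lambda)$ has distribution function $G^\tau$. This density is at most $e^{-\lambda(1-1/\tau)}$. Its total variation distance from the exponential law is therefore at most $1/(\tau-1)$. Since $\tau\ge6k^2$, (i) follows.

For (ii), consider the signed measure $p\mathbf 1_{[0,\tau]}d\lambda+(1-\int_0^\tau p)\delta_\tau$. It gives mass $Q(G(a))$ to $\{a(\lambda)\le a\}$, so it represents $\tilde A$. It agrees with the exponential law plus $e$ on $[0,\Lambda)$, and both have total mass one.

Markov's inequality gives $1-G(n/R)\le RZ/\tau$. Thus $a(\lambda)\le n/R$ for all $\lambda\ge\Lambda$, and $\Psi$ does not depend on $\lambda$ in that range. ∎

**Lemma B.5 (Approximation).** *There is an absolute $c_0\in(0,1)$ with the following property. If $1\le R\le c_0k^2$, some polynomial $p_R$ of degree less than $k$ satisfies*
$$\int_0^Rp_R=1-e^{-R},\qquad |p_R(\lambda)-e^{-\lambda}|\lesssim\frac{R^2}{k^4}(1+\lambda)^{-3}\quad\text{on }[0,R].$$

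*Proof.* Put $\lambda(\vartheta)=R\sin^2(\vartheta/2)$ and $f(\vartheta)=e^{-\lambda(\vartheta)}$. We have $|\lambda'|\le\sqrt{R\lambda}$, and all higher derivatives of $\lambda$ are bounded by $R$. Hence
$$|f^{(4)}|\lesssim R^2(1+\lambda)^2e^{-\lambda}\lesssim R^2(1+\lambda)^{-3}.$$

Fix a real even Schwartz function $\chi$ whose Fourier transform equals one near zero and is supported in $(-1,1)$. Then $\int f(\vartheta-s/k)\chi(s)\,ds$ is an even trigonometric polynomial of degree less than $k$. So it equals $p(\lambda(\vartheta))$ for a polynomial $p$ of degree less than $k$.

The function $\sqrt\lambda$ is $k$-Lipschitz. Therefore $|\vartheta-\vartheta'|\le|s|/k$ implies $1+\lambda(\vartheta)\le(1+|s|)^2(1+\lambda(\vartheta'))$. The moments of $\chi$ of positive order vanish, so Taylor's theorem gives
$$|p(\lambda)-e^{-\lambda}|\lesssim\frac{R^2}{k^4}(1+\lambda)^{-3}\int s^4(1+|s|)^6|\chi(s)|\,ds.$$
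For small $c_0$, multiplying $p$ by a factor $1+O(R^2/k^4)$ corrects its integral and preserves this bound. ∎

### B.4 Formal Proofs

**Theorem 4.1(a), sufficiency.** Let $t=C^{o(1)}$ and $\mathcal I(\omega)=\infty$. By convexity, $\omega(s)/\log s$ is nondecreasing on $(1,\infty)$. It must be unbounded, since the integral diverges. Hence $s^2\lesssim e^{\omega(s)/2}$, and (A3) gives $\mathbb EZ_l\lesssim1$.

Fix $R>1$ and $\varepsilon>0$. There is a polynomial $p$ such that
$$|p(\lambda)-e^{-\lambda}|\le\varepsilon\,e^{\omega(\lambda/R)/4}\qquad(\lambda\ge0).$$
If $\omega$ is finite, apply (F1) to $e^{-\xi^2}$ with $W(\xi)=e^{\omega(\xi^2/R)/4}$, take the even part, and put $\lambda=\xi^2$. If $\omega$ is infinite somewhere, Weierstrass's theorem suffices.

Fix $k>\max(\deg p,1/\varepsilon)$ and use $\hat A(\psi_R)$ with (2). Since $p$ and $k$ are fixed, $\|Q_l\|=O(t^k)=C^{o(1)}$. Both errors in (4) therefore tend to zero.

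Apply Lemma B.4 with $\Lambda_l=\min(\tau_l,RZ_l)$. The total mass $d_l$ of $|e_l|$ satisfies
$$d_l\le2\varepsilon RZ_le^{\omega(Z_l)/4},\qquad\text{so}\qquad\mathbb Ed_l^2\lesssim\varepsilon^2R^2.$$
The two images are independent, and each has two roles. Cauchy–Schwarz gives
$$|\tilde A(\psi_R)-A^*(\psi_R)|\le\mathbb E\prod_l(1+d_l)-1\le(1+O(\varepsilon R))^4-1.$$
Together with Lemmas B.2 and B.4(i), this yields
$$\limsup_{C\to\infty}\mathsf{Eval}\le(1+O(\varepsilon R))^4-1+O(\varepsilon^2)+O(1/\log R).$$
Let $\varepsilon\to0$ and then $R\to\infty$. ∎

**Theorem 4.1(b), sufficiency.** Let $t=o(\log C)$. Take $d=\lfloor(\log C)/130\rfloor$, $k=2d$ and $m=\lfloor C/(12d)\rfloor$. Then $12d\le\tau_l\le13dt$.

For each role, put $a=(\tau-1)/2$ and $f(s)=\sqrt\tau\,s^a$. By (F2), the distance from $f$ to the polynomials of degree less than $d$ is
$$\epsilon=\prod_{j<d}\Big(1-\frac{2j+1}{a+j+1}\Big)\le e^{-d^2/\tau}\le e^{-d/(13t)}.$$
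Let $q$ be the projection of $f$, rescaled to unit norm, and put $Q(s)=\int_0^sq^2$. This is a distribution function on $[0,1]$. Its law is within
$$\tfrac12\int|f^2-q^2|\le\tfrac12\|f-q\|_2\|f+q\|_2=\epsilon$$
in total variation of the law with distribution function $s^\tau$. Applying the quantile map of $G$ gives the same bound for $Q(G)$ and $G^\tau$.

Thus $|\tilde A(\psi)-\bar A(\psi)|\le4e^{-d/(13t)}\to0$. By (F3), $\prod_l\|Q_l\|\le50^{4d}\le C^{1/8}$. Now (4) completes the proof. ∎

**Theorem 4.2, upper bound.** Take $k=\lfloor1/(64\ell)\rfloor$. We may assume that $k$ exceeds any given constant, since otherwise the bound is trivial. In particular, $t\le C^{0.01}$.

Use (2) with a polynomial from Lemma B.5. This polynomial is bounded on $[0,1]$, and $\tau_l\le7tk^2$. Also $k\le\log C\le t^{1/5}$. By (F3),
$$\|Q_l\|\le1+O\big(k6^k(14tk^2)^k\big)\le t^{2k},\qquad\prod_l\|Q_l\|\le C^{1/8}.\tag{6}$$
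Take $R=k$ and $\Lambda_l=R$. By (4) and Lemmas B.2, B.4 and B.5, the error of $\hat A(\psi_R)$ is
$$O\big(C^{-1/8}+k^{-2}+1/\log k\big)=O\big(1/\log(e/\ell)\big).\qquad∎$$

**Theorem 4.3, upper bound.** Use the same $k$, which we may again assume is large. Let $J$ be maximal with $2^J\le c_0k^2$. Define
$$\Psi_0=\psi_1,\qquad\Psi_j=\psi_{2^j}-\psi_{2^{j-1}}\quad(1\le j\le J).$$
Our estimator is $\sum_j\hat A(\Psi_j)$, where the $j$th term uses (2) with the polynomial $p_{2^j}$. All floors exceed $C^{0.88}$. By Lemma B.1 and (6), the estimator is within $(J+1)C^{-1/8}$ in mean of $\sum_j\tilde A(\Psi_j)$.

Fix $j$ and put $R=2^j$. Since $Z=1$, replacing $\lambda_l$ by $\min(\lambda_l,R)$ does not change $\Psi_j$. Let $\pi$ be the law of $\min(\lambda,R)$ when $\lambda$ has density $2(1+\lambda)^{-3}$.

The capped exponential law is at most a constant times $\pi$. With $\Lambda_l=R$, Lemma B.5 shows that $e_l$ has no atom and that $|e_l|\lesssim(R^2/k^4)\pi$. Expanding the product of the four measures gives
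$$|\tilde A(\Psi_j)-A^*(\Psi_j)|\lesssim\frac{R^2}{k^4}\,\mathbb E_\pi\Psi_j,\tag{7}$$
where $\mathbb E_\pi$ draws the $\lambda_l$ independently from $\pi$.

We check the hypotheses of Lemma B.2 under $\mathbb E_\pi$.

- Since $\lambda_l\le R\le\tau_l/2$, a fresh label exceeds $a_l(\lambda_l)$ with probability at most $1-(1-\lambda_l/\tau_l)^{1/m}\le2\lambda_l/n_l$. The mean of $\pi$ is at most one.
- Before capping, the density of $\lambda_l$ is at most two. The conditional mean of $a_l(\lambda_l)$ is then at most $2\tau_l\int_0^\infty(1-G_l)\le2n_l$. Capping adds at most $a_l(R)\le n_l/R$.

Therefore $\mathbb E_\pi\Psi_j\le\mathbb E_\pi(\psi-\psi_{R/2})\lesssim2^{-j}$ for $j\ge1$, while $\mathbb E_\pi\Psi_0\le1$. Summing (7),
$$\Big|\sum_j\tilde A(\Psi_j)-A^*(\psi_{2^J})\Big|\lesssim k^{-4}\sum_{j\le J}2^j\lesssim k^{-2}.$$

By Lemma B.4(i), $A^*(\psi_{2^J})$ is within $O(k^{-2})$ of $\bar A(\psi_{2^J})$. By the second case of Lemma B.1, the latter is within $C^{-1/4}$ in mean of $A_{2^J}$. By Lemma B.3, $A_{2^J}$ is within $O(k^{-2})$ in mean of $A$. The total error is $O(\ell^2)$. ∎

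## C Proof for the Lower Bounds

### C.1 Proof Outline

We construct two random populations whose base samples are nearly indistinguishable. The weights and the image distribution of each label are fixed and known. Only $\Pi$ varies, so additional shots give no information.

### C.2 Key Lemmas

**Lemma C.1 (Matching moments with light tails).** *Let $\varphi(\lambda)$ be $e^{-\lambda}-e^{-2\lambda}$ or $\lambda e^{-\lambda}$. Let $\eta\ge0$ be continuous and nondecreasing on $[1,\infty)$, with $\mathcal I(\eta)<\infty$. For every $\varepsilon>0$ there is $\gamma>0$ with the following property.*

*Whenever $R=\varepsilon k^2\ge2$, there are probability measures $\mu,\nu$ on $[1,R]$ with the same first $k$ moments such that*
$$\int\varphi\,d(\mu-\nu)\ge\gamma,\qquad\int e^\eta d\mu\le1/\gamma,\qquad\int e^\eta d\nu\le1/\gamma.$$

*Proof.* Put
$$\gamma_k=\min_{\deg p\le k}\ \max_{[1,R]}|p-\varphi|e^{-\eta}>0.$$
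We claim that $\gamma=\inf_k\gamma_k$ is positive. Otherwise, along a sequence $k\to\infty$, the minimizers $p_k$ converge to $\varphi$ pointwise on $[1,\infty)$ and satisfy $|p_k|\le e^\eta$ on $[1,R]$.

Put $f_k(\zeta)=p_k(1+\zeta^2)$ and $L=\sqrt{R-1}\ge k\sqrt{\varepsilon/2}$. By Chebyshev's extremal inequality, a polynomial of degree at most $2k$ that is bounded by one on $[-L,L]$ is bounded by $(2|\xi|/L)^{2k}$ at real $\xi$ outside this interval. Hence
$$\log^+|f_k(\xi)|\le\eta(1+\xi^2)+2k\log^+(2|\xi|/L)\qquad(\xi\in\mathbb R).$$
It follows that
$$\int\frac{\log^+|f_k(\xi)|}{1+\xi^2}\,d\xi\le\int\frac{\eta(1+\xi^2)}{1+\xi^2}\,d\xi+\frac{8k}L\le J$$
for a finite constant $J$ independent of $k$.

In each half-plane, $\log^+|f_k|$ is at most the Poisson integral of its boundary values. The semigroup property of the Poisson kernel, and a direct bound on that kernel, give
$$\int\frac{\log^+|f_k(\xi+is)|}{1+\xi^2}\,d\xi\le(1+|s|)J\quad(s\in\mathbb R),\qquad\log|f_k(is)|\le Js\quad(s\ge1).$$
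The first bound and the sub-mean inequality on discs show that the $f_k$ are locally uniformly bounded in $\mathbb C$. By Vitali's theorem, $f_k(\zeta)\to\varphi(1+\zeta^2)$ everywhere. The second bound then gives $\log|\varphi(1-s^2)|\le Js$. This is false for large $s$, which proves the claim.

By Hahn–Banach, some signed measure $\sigma$ on $[1,R]$ annihilates all polynomials of degree at most $k$ and satisfies $\int e^\eta d|\sigma|=1$ and $\int\varphi\,d\sigma=\gamma_k$. Its positive and negative parts have equal mass. Since $0\le\varphi\le1$, this mass lies in $[\gamma,1/2]$. Normalizing the two parts gives $\mu$ and $\nu$. ∎

**Lemma C.2 (Hidden coins).** *Let $F$ coins have independent random biases. Consider two hypotheses under which each bias has the same first $k$ moments. Choose a coin uniformly and toss it, $n$ times in all. The two laws of the indices and outcomes are within $n(en/(kF))^k$ in total variation.*

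*Proof.* Condition on the indices. If no coin is chosen more than $k$ times, every outcome sequence has the same probability under both hypotheses. The complementary event has probability at most $F\binom n{k+1}F^{-k-1}\le n(en/(kF))^k$. ∎

**A two-prompt instance.** Take $\mu,\nu$ from Lemma C.1 with $\varphi=e^{-\lambda}-e^{-2\lambda}$. Let $\mu^\circ$ be $\lambda^{-1}\mu$, completed to a probability measure by an atom at zero. Define $\nu^\circ$ in the same way. Both have mean one, and their first $k+1$ moments agree.

Fix $\delta\in(0,1/2]$ and a height $H>0$, and put $F=\lceil\delta M/4\rceil$. Choose a hidden $\sigma\in\{1,2\}$ uniformly. For $f\le F$, independently draw $\lambda_{\sigma,f}\sim\mu^\circ$ and $\lambda_{3-\sigma,f}\sim\nu^\circ$. Let $X=Y$, with two kinds of labels:

- *Hard* labels $(i,f,b)\in\{1,2\}\times[F]\times\{0,1\}$ have masses proportional to $\lambda_{i,f}$, with total mass $\delta$.
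- There are $M^2$ *easy* labels, each of mass $(1-\delta)/M^2$.

Prompt $\theta\in\{1,2\}$ groups the labels into cells. For $i\ne\theta$, the labels $(i,f,0)$ and $(i,f,1)$ form one cell. All other cells are singletons. Let $w_b=w_n$ equal $H$ within hard cells, $M^2$ within easy cells, and zero across cells.

If $x$ lies in the cell of $y$, then $U(x,y)$ is the mass of that cell. Otherwise $U(x,y)=1$. Thus (A1) holds with $\kappa=1$.

**Lemma C.3.** *Suppose that $\gamma$ is fixed, $R\le\log^3C$, $\delta\ge(\log C)^{-1/2}$, $t\ge c\log C$ for a fixed $c>0$, and*
$$CR\,\big(6eR/(kt)\big)^k\to0.\tag{8}$$
*Then every learner selects prompt $3-\sigma$ with probability at least $1/2-o(1)$. Moreover, with probability $1-o(1)$:*

*(i) $A(\sigma)-A(3-\sigma)\ge\delta\gamma/5$;*

*(ii) each hard label has mass between $\lambda_{i,f}/(2M)$ and $2\lambda_{i,f}/M$;*

*(iii) $Z\le4\lambda_{i,f}H/M$ on hard images, $Z\le1$ on easy images, and $\mathbb E\log(\rho/w)\le\delta\log(2eM/H)$.*

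*Proof.* The sum of the $\lambda_{i,f}$ has mean $2F$ and variance at most $2FR$. So all hard masses equal $\lambda_{i,f}/M$ times a common factor $1+o_{\mathbb P}(\delta)$. This gives (ii) and the bounds on $Z$.

On hard labels of positive mass, $\rho/w\le2M/H$. The easy labels contribute $-(1-\delta)\log(1-\delta)\le\delta$ to the excess loss. This proves (iii).

*The gap.* For $n\in\{C,M\}$, let $\mathrm{acc}_n(\theta)$ be the accuracy on the corresponding vocabulary. It is the fraction of its classes that are alone in their cells. Given $\Pi$, it has variance $O(1/n)$ by bounded differences. Its mean is $\sum q(1-q)^{n-1}$, summed over the cell masses $q$.

Use $|(1-q)^{n-1}-e^{-nq}|\le2/n$, and apply Chebyshev's inequality to the sums over $f$. This gives
$$\mathrm{acc}_n(\sigma)=1-\delta+\frac\delta2\Big(\int e^{-n\lambda/M}d\mu+\int e^{-2n\lambda/M}d\nu\Big)+o_{\mathbb P}(\delta).$$
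For the other prompt, $\mu$ and $\nu$ are exchanged. The difference in accuracy is therefore
$$\frac\delta2\int\varphi(n\lambda/M)\,d(\mu-\nu)+o_{\mathbb P}(\delta).$$
For $n=M$, the integral is at least $\gamma$. For $n=C$, moment matching and Taylor's theorem bound its absolute value by $2(2R/t)^k/k!$. This is $o(\delta)$ by (8).

A correctly classified pair is also ordered correctly if the cell of its new class contains no base class. At most $C$ correctly classified new classes fail this condition. Hence
$$|A-\mathrm{acc}_C\,\mathrm{acc}_M|\le1/t=o(\delta).$$
Since $\mathrm{acc}_C\ge1/2-o_{\mathbb P}(1)$, (i) follows.

*Indistinguishability.* Give coin $(i,f)$ the bias $\lambda_{i,f}/R$, and make $\lceil2\delta CR\rceil$ tosses as in Lemma C.2. The coins that land heads are i.i.d. with probabilities proportional to $\lambda_{i,f}$. There are $(2+o_{\mathbb P}(1))\delta C$ of them, whereas the base sample needs only $(1+o_{\mathbb P}(1))\delta C$ hard labels.

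So the base sample can be simulated from the tosses, with failure probability $o(1)$. The number of tosses divided by the number of coins is at most $6R/t$. By Lemma C.2 and (8), the laws of the base sample under $\sigma=1$ and $\sigma=2$ are $o(1)$ apart in total variation. ∎

Suppose that this random instance satisfies (A1)–(A3) with probability at least $3/4$. Then, with probability at least $1/4-o(1)$, it is a valid instance on which the learner loses at least $\delta\gamma/5$. Consequently,
$$\mathsf{Opt}\ge\delta\gamma/25.\tag{9}$$

### C.3 Formal Proofs

**Theorem 4.2, lower bound.** Take $\eta=0$ and
$$k=\lceil4/\ell\rceil,\qquad R=k^2,\qquad H=\frac M{4R},\qquad\delta=\min\Big\{\frac12,\frac\Delta{\log(8eR)}\Big\}.$$
Since $k\le\log C\le t^{1/5}$, we have $(6ek/t)^k\le t^{-k/2}\le C^{-2}$. So the hypotheses of Lemma C.3 hold. Part (iii) gives $Z\le1$ and (A2). By (9), $\mathsf{Opt}\gtrsim1/\log(e/\ell)$. ∎

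**Theorem 4.1(a), necessity.** If $M\ne C^{1+o(1)}$, then $\ell$ is bounded away from zero along a subsequence. The condition $Z\le1$ implies (A3) for every tail profile. The preceding bound therefore keeps $\mathsf{Opt}$ away from zero along that subsequence. ∎

**Theorem 4.1(b), necessity.** Pass to a subsequence on which $t\ge c\log C$. Since $\mathcal I(\omega)<\infty$, the profile is finite and hence continuous. Apply Lemma C.1 with
$$\eta(\lambda)=\omega(4\lambda),\qquad\varepsilon=c/200,\qquad k=\lceil2\log C\rceil.$$
Then $6eR/(kt)\le1/e$, so (8) holds. Take $H=M$ and $\delta=\min\{1/2,\Delta/2,\gamma/10\}$.

On the event of Lemma C.3, (A2) holds, and both prompts satisfy
$$\int e^{\omega(Z)}dP\le1+\frac4M\sum_{i,f}\lambda_{i,f}\,e^{\omega(4\lambda_{i,f})}.$$
The last term has mean at most $8F/(M\gamma)\le1/5+o(1)$. By Markov's inequality, the instance satisfies (A1)–(A3) with probability at least $4/5-o(1)$. Since $\delta$ and $\gamma$ are positive constants, (9) completes the proof. ∎

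**Theorem 4.3, lower bound.** Put $k=\lceil4/\ell\rceil$, $R=k^2$ and $F=\lceil M/R\rceil$. Take $\mu,\nu$ from Lemma C.1 with $\varphi=\lambda e^{-\lambda}$ and $\eta=0$. Draw $\lambda_1,\dots,\lambda_F$ i.i.d. from $\mu$ under one hypothesis and from $\nu$ under the other. Set $\alpha_f=\lambda_f/R$.

The image space is $[F]\times[M]$. Each family $f\in[F]$ has two kinds of labels:

- One *broad* label has mass $\alpha_f/F$. Its images are uniform on $\{f\}\times[M]$.
- For each $d\in[M]$, a *narrow* label has mass $(1-\alpha_f)/(FM)$. Its only image is $(f,d)$.

Whatever the $\alpha_f$ are, $P$ is uniform. On the support of a label, $\rho$ equals $F$ if the label is broad and $FM$ if it is narrow. Elsewhere $\rho=0$. Thus $P$, $\rho$ and the image distributions reveal nothing about the $\alpha_f$.

The base labels amount to $C$ tosses of $F$ hidden coins. By Lemma C.2, the two hypotheses are within $C(ek/t)^k=o(1)$ in total variation.

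A new image is classified correctly if its label is narrow, or if its label is broad and occurs once among the new classes. The exception is when another new class has the narrow label of that image, which has probability at most $1/F$. An image with a repeated broad label is misclassified. The concentration argument of Lemma C.3 gives
$$\mathrm{acc}_M=1-\frac{\mathbb E\lambda}R+\frac{\mathbb E[\lambda e^{-\lambda}]}R+o_{\mathbb P}(1/R).$$

The probability that a given class shares its family with a base class other than itself is at most $C/F\le R/t$. If neither class of a pair does so, the pair succeeds exactly when its new image is classified correctly. Therefore
$$\mathbb E|A-\mathrm{acc}_M|\le2R/t=o(1/R),$$
where we used $R^2\le\log^4C=o(t)$.

The measures $\mu$ and $\nu$ have the same mean. So under the two indistinguishable hypotheses, $A$ lies within $o_{\mathbb P}(1/R)$ of two values that are at least $\gamma/R$ apart. Every estimator thus has worst-case error at least $(\gamma/4-o(1))/R\gtrsim\ell^2$. ∎
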